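# The Accuracy of TopDown Release for Origin/Destination Data with Trip Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A TopDown algorithm publishes a coarse non-negative table under differential privacy and then splits it level by level, without looking ahead and without revising what it has published. For origin/destination (O/D) data, Boninsegna and Silvestri proved polylogarithmic error along one chain of resolutions, so a practitioner must choose between an origin tree and a destination tree. We ask whether a TopDown algorithm can be accurate at every combination of resolutions.

For O/D data alone it can. An algorithm based on integer flows attains their bound on both trees at once, and has polylogarithmic error on all other pairs of levels. If the trips are then split by one binary attribute, such as travel mode, every TopDown algorithm has worst-case bias $\Omega(n^{1/4})$ on $n$ users at constant privacy.

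Our main result determines the optimal error, up to logarithmic factors, for a table with any fixed number of hierarchical coordinates that is split along a tree of any fixed depth $T$. For O/D tables it is $\tilde\Theta\big(\varepsilon^{-1}(\varepsilon n)^{T/(2T+2)}\big)$.

## 1 Introduction

An O/D table counts trips between geographic areas. Since areas are nested, the table can be read at many resolutions: region to region, municipality to province, and so on. Boninsegna and Silvestri [1] release such a table with `InfTDA`, a variant of the TopDown algorithm of the US Census [3]. It refines destinations and origins alternately. Each step fits non-negative integers to noisy counts in Chebyshev distance, subject to agreement with the previous step.

*The Two Trees.* Write $(i,j)$ for the queries with origin at level $i$ and destination at level $j$. The guarantee of [1] covers either the destination tree $(0,0),(0,1),(1,1),(1,2),\dots$ or its mirror image, the origin tree. Neither covers distant pairs of levels, such as the total number of commuters leaving each municipality.

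*Trip Attributes.* Trips also have a mode, a purpose and a departure time, and these may have hierarchies of their own. The natural TopDown treatment continues the descent by splitting the O/D table along the attribute tree. One would then want the number of car commuters leaving each area to be accurate too.

We ask when a mechanism can meet the following requirements together.

1. (*Privacy*) The release is differentially private.
2. (*TopDown*) Each table is non-negative, aggregates to the previous one, and uses no data finer than its own resolution.
3. (*Accuracy at all resolutions*) The error is small for every combination of levels.

### 1.1 Our Results

We consider tables with $d$ hierarchical coordinates, split along a tree of depth $T$. O/D tables have $d=2$. Define
$$p_0=1,\qquad p_{t+1}=\frac{2d}{d+2-p_t},\qquad \alpha_T=n\,(\varepsilon n)^{-1/p_T}. \tag{1}$$
By induction, $p_t$ is non-decreasing and lies in $[1,\min(2,d)]$. For $d=2$ we have $p_t=(2t+2)/(t+2)$.

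We give three results.

1. A polynomial-time algorithm for O/D data, `FlowTDA`. It matches the bound of [1] on both trees simultaneously. With $g$ geographic levels, it loses only a factor $\sqrt g$ on all other pairs of levels (Theorem 4).
2. A lower bound: every TopDown mechanism has bias $\Omega(\alpha_T)$ on some dataset and query (Theorem 5).
3. A TopDown mechanism with integer tables, `MaxTDA`, whose error is $\tilde O(\alpha_T)$ (Theorem 6).

**Theorem 1 (Informal version of the main result).** *Fix $d$ and $T$. Let $1/n\le\varepsilon\le1$, and let $\delta\le1/(100n)$ be inverse polynomial in $n$. In the worst case over hierarchies and datasets, the optimal expected maximum error of an $(\varepsilon,\delta)$-private TopDown mechanism is $\alpha_T$, up to factors polylogarithmic in $n$ and the domain size.*

For constant $\varepsilon$ the rates are as follows.

| | $T=1$ | $T=2$ | $T=3$ | limit |
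|---|---|---|---|---|
| $d=1$ | polylog | polylog | polylog | $n^0$ |
| $d=2$ | $n^{1/4}$ | $n^{1/3}$ | $n^{3/8}$ | $n^{1/2}$ |
| $d=3$ | $n^{1/3}$ | $n^{5/12}$ | $n^{19/42}$ | $n^{1/2}$ |

The polynomial error comes from the TopDown requirement. A mechanism that may look ahead can add noise to all the queries and output the dataset closest to the noisy answers in Chebyshev distance. Each record is counted in $(g+1)^d(T+1)$ queries and the fit at most doubles the error, so the error is polylogarithmic.

### 1.2 Previous Work

*TopDown Algorithms.* The Census algorithm [3] carries a multi-attribute table down a geographic tree. Its basic form is an instance of our model, with geography as the tree. The closest results to ours are the maximum-error bounds for `InfTDA` [1, 2], which concern one count per node. Lebeda, Pagh and Sejer [4] give an unbiased top-down mechanism that supports a workload at every node and is optimal among Gaussian factorization mechanisms on complete trees. Its estimates can be negative. BlueDown [5] includes a bottom-up pass. Our lower bound shows that, in the worst case, one of these two relaxations is needed for polylogarithmic error.

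*Non-Negativity and Irrevocability.* Non-negativity is known to cause bias [6] and a trade-off between the accuracy of cells and of totals [7]. Bun et al. [8] study synthetic records that are extended irrevocably over time, for window and cumulative queries. Eliáš et al. [9] prove polynomial lower bounds for privately preserving all cuts of a graph. The case $d=2$, $T=1$ of our lower bound is related to theirs, since a table that must survive an unknown split has to preserve cuts in expectation. We know of no earlier determination of the error of TopDown release for multi-attribute tables.

*Techniques.* Our minimax splitting lemma is in the spirit of Blackwell's comparison of experiments [10]. Our test functions resemble networks of bounded path norm [11]. We bound their entropy by Maurey sampling at several scales, a standard method for convex hulls [12]. We also use low-crossing matchings from discrepancy theory [13, 14], private spatial decompositions [15], and chaining for query release [16].

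### 1.3 Structure of the Paper

Section 2 gives the model and the cited tools. Section 3 treats O/D data without attributes. Section 4 proves the lower bound, and Section 5 the matching upper bound. Two lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a list of $n$ records, with $n$ public. Neighboring datasets differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. For datasets differing in $h$ records, the same holds with parameters $(h\varepsilon,\,he^{h\varepsilon}\delta)$. We use composition, post-processing and the Laplace mechanism freely.

To compare with [1], Section 3 uses $\rho$-zCDP [17], whose parameter adds under composition. Adding discrete Gaussian noise $\mathcal N_{\mathbb Z}(0,\sigma^2)$ to a histogram is $\sigma^{-2}$-zCDP. Each noise value exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2\sigma^2)}$ [18].

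**Theorem 2 (`PREM`, Theorem 3.1 in [19]).** *Let $0<\varepsilon\le1$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. Let $\mathcal S$ be a family of subsets of a finite set $U$. There is an $(\varepsilon,\delta)$-DP mechanism that maps a multiset $\pi$ of $M$ elements of $U$ to a histogram $\hat\pi$ such that, with probability at least $1-\beta$, every $S\in\mathcal S$ satisfies*
$$|\hat\pi(S)-\pi(S)|\le\zeta\,\pi(S)+\tilde O\!\left(\frac{(\log M\log\frac1\delta)^{3/2}\sqrt{\log|U|}\,\log(|\mathcal S|/\beta)}{\zeta\varepsilon}\right).$$
*Here $\tilde O(y)$ means $O(y\log^{O(1)}y)$.*

### 2.2 Non-Negative Hierarchical Tree of Tables

A *hierarchy* is a rooted tree with all leaves at the same depth. We identify a node with the set of leaves below it, and write $\mathcal C(u)$ for the children of $u$.

Let $G$ be the product of the leaf sets of $d$ hierarchies. Its elements are *cells*. A *hierarchical box* is a product of one node from each hierarchy. A *table* is a function $X:G\to\mathbb R_{\ge0}$. We write $X(f)=\sum_xX(x)f(x)$ and $X(B)=X(1_B)$. A *split* of $X$ is a family of tables that sum to $X$.

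Let $\mathcal T$ be a further hierarchy, of depth $T\ge1$ and with root $u_0$. A record is a pair $(x,z)$ of a cell and a leaf of $\mathcal T$. For $u\in\mathcal T$, the table $q_u$ counts the records with $z\in u$.

**Definition 1 (TopDown Mechanism).** A TopDown mechanism outputs tables $(X_u)_{u\in\mathcal T}$ with $X_{u_0}(G)=n$ and $X_u=\sum_{c\in\mathcal C(u)}X_c$ at every internal node. The distribution of the tables at levels up to $\ell$ depends on each record $(x,z)$ only through $x$ and the level-$\ell$ ancestor of $z$.

The error is
$$\mathrm{err}=\max_{u,B}|X_u(B)-q_u(B)|,$$
where $u$ ranges over $\mathcal T$ and $B$ over hierarchical boxes. It never exceeds $n$.

## 3 Both Trees of O/D Data at Once

In this section there is no attribute. Origins and destinations have hierarchies of depth $g$ and branching factor at most $b\ge2$, and $q(u,v)$ is the number of trips from $u$ to $v$. Refining an origin splits one row of the table, and a row is indexed by a single hierarchy. Such a split need not increase any error.

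**Lemma 1 (Splitting over One Hierarchy).** *Let $X$ and $(q_c)_c$ be integer tables on the leaves of one hierarchy, and let $q=\sum_cq_c$. There is an integer split $(X_c)$ of $X$ such that, for every $c$ and every node $v$,*
$$|X_c(v)-q_c(v)|\le|X(v)-q(v)|.$$

*Proof.* At each leaf $x$ place $X(x)$ synthetic tokens and, for each $c$, $q_c(x)$ true tokens of color $c$. Visit the nodes bottom-up. At $v$, match unmatched true and synthetic tokens below $v$ until one kind runs out. This leaves exactly $|X(v)-q(v)|$ unmatched tokens below $v$.

At the end, give every matched synthetic token the color of its partner, and color the others arbitrarily. Let $X_c$ count the synthetic tokens of color $c$. Pairs matched at or below $v$ cancel in $X_c(v)-q_c(v)$, and each remaining token contributes at most one. ∎

For $(i,j)\ne(0,0)$, let $\sigma_{ij}^2=6g/\rho$ if $|i-j|\le1$, and $\sigma_{ij}^2=2g^2/\rho$ otherwise. Given $\beta\in(0,1)$, set $\tau_{00}=0$ and
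$$s_{ij}=\sigma_{ij}\sqrt{2\ln\frac{2(4b)^{i+j}}\beta},\qquad
\tau_{ij}=2s_{ij}+\begin{cases}\tau_{i-1,j}&i\ge j,\\ \tau_{i,j-1}&i<j.\end{cases}$$
To *measure* $(i,j)$ is to add independent noise $\mathcal N_{\mathbb Z}(0,\sigma_{ij}^2)$ to its queries. A table *fits* $(i,j)$ if it is within $\tau_{ij}-s_{ij}$ of each of these noisy answers.

> **Algorithm 1: `FlowTDA`.** Start with the one-cell table $n$. For $\ell=1,\dots,g$:
>
> 1. Measure $(i,\ell)$ for all $i<\ell$. Refine destinations to level $\ell$ by an integer split that fits these pairs.
> 2. Measure $(\ell,j)$ for all $j\le\ell$. Refine origins to level $\ell$ by an integer split that fits these pairs.
>
> If no split fits, take any integer split.

Each split is a flow problem. In step 2, fix an origin $u$ at level $\ell-1$. For each $c\in\mathcal C(u)$, take a copy of the destination hierarchy down to level $\ell$, with edges directed toward its root and from there to a common sink. For each level-$\ell$ destination $v$, join a source of supply $X(u,v)$ to every copy of $v$.

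The edge leaving node $v'$ in copy $c$ then carries $X(c,v')$. Fitting imposes lower and upper bounds on these edges, which we round inward to integers. A maximum-flow computation finds an integer solution whenever one exists. Step 1 is symmetric.

**Theorem 3 (Privacy of `FlowTDA`).** *`FlowTDA` satisfies $\rho$-zCDP.*

*Proof.* Each pair of levels is measured once. There are $3g$ pairs of cost $\rho/(6g)$, and at most $g^2$ of cost $\rho/(2g^2)$. ∎

**Theorem 4 (Utility of `FlowTDA`).** *With probability at least $1-\beta$, simultaneously for all $(i,j)$, the maximum error on $(i,j)$ is*
$$O\left(\sqrt{\frac{(i+j)^3\,g}{\rho}\log\frac b\beta}\right)$$
*if $|i-j|\le1$, and at most $\sqrt g$ times this bound otherwise.*

*Proof.* Some noise value for $(i,j)$ exceeds $s_{ij}$ in absolute value with probability at most $\beta4^{-i-j}$. These probabilities sum to less than $\beta$. Assume that no such event occurs. We show by induction that the error on $(i,j)$ is at most $\tau_{ij}$.

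Consider step 2. The errors on $(\ell-1,j)$ are at most $\tau_{\ell-1,j}$ for every $j\le\ell$. Lemma 1, applied to each row, gives a split with the same bounds on $(\ell,j)$. It is within $\tau_{\ell-1,j}+s_{\ell j}=\tau_{\ell j}-s_{\ell j}$ of the noisy answers, so it fits. Any split that fits has error at most $\tau_{\ell j}$. Step 1 is symmetric, and later splits do not change these answers.

Finally, $\tau_{ij}$ is a sum of $i+j$ terms $2s_{i'j'}$ with $i'+j'\le i+j$. If $|i-j|\le1$, all these terms have $|i'-j'|\le1$. ∎

## 4 A Lower Bound for TopDown Mechanisms

Lemma 1 has no analogue for tables indexed by two hierarchies. The next theorem applies however the root table is produced. In particular, it covers any TopDown continuation of `InfTDA` or `FlowTDA` along an attribute tree.

**Theorem 5 (Bias of TopDown Mechanisms).** *Let $1/n\le\varepsilon\le1$ and $\delta\le1/(100n)$. Let the $d$ hierarchies be complete binary trees of depth $g$, with $2^{dg}\ge50\varepsilon n$, and let $\mathcal T$ be the complete binary tree of depth $T$. For every $(\varepsilon,\delta)$-DP TopDown mechanism there are a dataset, a node $u$ and a hierarchical box $B$ with*
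$$\mathbb E[\mathrm{err}]\ \ge\ |\mathbb EX_u(B)-q_u(B)|\ \ge\ c_d^{\,T}\alpha_T,$$
*where $c_d>0$ depends only on $d$.*

The proof uses the fact that one split turns an error on $f_+=\max(f,0)$ into an error on $f$. Accordingly, define
$$\mathcal R_0=\operatorname{conv}\{\pm1_B: B\text{ a hierarchical box}\},\qquad
\mathcal R_{t+1}=\operatorname{conv}\big(\mathcal R_t\cup\{f_+:f\in\mathcal R_t\}\big).$$
These sets are compact and convex, and they contain $0$. For a power of two $k\le2^g$, a *$k$-block* is a product of $d$ nodes at level $\log_2k$. There are $k^d$ of them.

**Lemma 2 (Bias at the Root).** *Under the assumptions of Theorem 5, if $k^d\ge50\varepsilon n$, there are cells for the $n$ users and a union $S$ of $k$-blocks with $q_{u_0}(S)-\mathbb EX_{u_0}(S)\ge n/2$.*

*Proof.* Let $h=\lfloor1/\varepsilon\rfloor$. Divide the users into $m\le2n/h\le4\varepsilon n$ groups of size at most $h$. Put group $i$ in an independent uniform $k$-block $B_i$, at a fixed cell of that block. Let $S=\bigcup_iB_i$, so that $q_{u_0}(S)=n$.

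If group $i$ is moved to a fresh uniform block, the output is independent of $B_i$ and gives it expected mass $n/k^d$. Since $0\le X_{u_0}(B_i)\le n$, group privacy gives
$$\mathbb EX_{u_0}(B_i)\le en/k^d+eh\delta n.$$
Summing over $i$ gives $\mathbb EX_{u_0}(S)\le(4e/50+2e/100)n<n/2$. Some placement of the groups attains this bound. ∎

**Lemma 3 (Representation of Patterns).** *There is a constant $A=A(d)\ge1$ such that, for all $t$ and $k$, every function $G\to[-1,1]$ that is constant on $k$-blocks lies in $A^tk^{d/p_t}\mathcal R_t$.*

*Proof.* For $t=0$, expand the function in the $k^d$ block indicators. Assume the claim for $t$. By convex separation in the space of functions constant on $k$-blocks, it suffices to prove the following: for each real vector $y$ indexed by $k$-blocks, some such function $f\in A^{t+1}k^{d/p_{t+1}}\mathcal R_{t+1}$ has $\langle y,f\rangle\ge\|y\|_1$.

Let $r$ be the largest power of two with $r\le k^{p_t/d}$. Then $r\le k$, and $s=k/r\le2k^{1-p_t/d}$. For $j=1,\dots,d$, let $\chi_j$ assign independent uniform signs to the $k$ nodes at level $\log_2k$ of hierarchy $j$.

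For an $r$-block $C$, let $y_C$ be the restriction of $y$ to its $s^d$ sub-blocks. Then $P_C=\langle y_C,\chi_1\cdots\chi_d\rangle$ is a polynomial of degree $d$ in the signs, with $\mathbb EP_C^2=\|y_C\|_2^2$. Bonami's inequality $\mathbb EP_C^4\le9^d(\mathbb EP_C^2)^2$ [20, Chapter 9] and Hölder's inequality give
$$\mathbb E|P_C|\ge3^{-d}\|y_C\|_2\ge3^{-d}s^{-d/2}\|y_C\|_1.$$
Fix signs for which $\sum_C|P_C|$ is at least its mean, and let $\chi_0\in\{\pm1\}$ be the sign of $P_C$ on each $C$. The function $\phi=\chi_0\chi_1\cdots\chi_d$ satisfies $\langle y,\phi\rangle\ge3^{-d}s^{-d/2}\|y\|_1$.

For $\xi\in\{\pm1\}^{d+1}$, the function $(\sum_{j=0}^d\xi_j\chi_j-d)_+$ is the indicator of $(\chi_0,\dots,\chi_d)=\xi$. Hence
$$\phi=-1+2\sum_{\xi:\ \xi_0\cdots\xi_d=1}\Big(\sum_{j=0}^d\xi_j\chi_j-d\Big)_+.$$
By induction, $\pm\chi_0\in A^tk\mathcal R_t$. Also $\pm\chi_j\in k\mathcal R_0$ for $j\ge1$. Each expression in parentheses therefore lies in $(2d+1)A^tk\mathcal R_t$, and so $\phi\in2^{d+2}(2d+1)A^tk\,\mathcal R_{t+1}$.

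Take $f=3^ds^{d/2}\phi$. Since
$$ks^{d/2}\le2^{d/2}k^{(d+2-p_t)/2}=2^{d/2}k^{d/p_{t+1}},$$
the claim holds with $A=2^{3d/2+2}\,3^d(2d+1)$. ∎

*Proof of Theorem 5.* Write $\bar X_u=\mathbb EX_u$. Let $k$ be the smallest power of two with $k^d\ge50\varepsilon n$, and place the users as in Lemma 2. Lemma 3, applied to $1_S$, gives $f\in\mathcal R_T$ with
$$(q_{u_0}-\bar X_{u_0})(f)\ \ge\ a:=\frac{n}{2A^Tk^{d/p_T}}\ \ge\ \frac{\alpha_T}{100\cdot2^dA^T}.$$

We now choose the attributes level by level. Suppose they are fixed down to level $\ell$, which fixes the expected tables down to that level. Suppose also that $(q_u-\bar X_u)(f)\ge a$ for a node $u$ at level $\ell$ and some $f\in\mathcal R_t$, where $1\le t\le T-\ell$. By linearity we may assume that $f$ is $f'$ or $f'_+$ for some $f'\in\mathcal R_{t-1}$.

In the first case, decrease $t$ and stay at $u$. In the second, send the users of $u$ with $f'(x)>0$ to one child $c$, and the rest to the other child. Extend all other attributes arbitrarily. Then $q_c(f')=q_u(f'_+)$. Whatever the mechanism does, $0\le\bar X_c\le\bar X_u$, so $\bar X_c(f')\le\bar X_u(f'_+)$. Thus $(q_c-\bar X_c)(f')\ge a$, and we continue at $c$ with $t-1$.

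When $t=0$, linearity gives a hierarchical box with bias at least $a$. ∎

*Totals by Mode.* For $d=2$ and $T=1$, the bias already appears in the simplest statistics. Let $y$ be $q_{u_0}-\bar X_{u_0}$ aggregated to $k$-blocks, so that $\|y\|_1\ge n/2$ and its entries sum to zero. Random column signs $\chi_2$ and the best row signs $\chi_1$ give $\langle y,\chi_1\chi_2\rangle\ge n/(6\sqrt k)$. Since $\chi_1\chi_2=|\chi_1+\chi_2|-1$, one of $f=\pm(\chi_1+\chi_2)$ has $\langle y,f_+\rangle\ge n/(12\sqrt k)$.

This $f$ is a signed sum of $2k$ row and column indicators. After the split above, the number of trips of one mode that leave or enter some area therefore has bias $\Omega(n^{1/4}\varepsilon^{-3/4})$.

## 5 The Optimal TopDown Algorithm

To match Theorem 5, a table must be accurate on every function that future splits could expose. We keep the Chebyshev minimization of [1], but apply it to these functions.

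Assume $1/n\le\varepsilon\le1$ and $0<\delta\le1/2$, and let $L=\log(2n|G||\mathcal T|/\delta)$. We write $a\lesssim a'$ for $a\le CL^Ca'$, where $C$ depends only on $d$ and $T$.

### 5.1 Test Functions

Order the leaves of each hierarchy so that its nodes are intervals. Then $G=\prod_j\{0,\dots,N_j-1\}$. A *box* is a product of intervals. It is *dyadic* if each interval has the form $[m2^i,(m+1)2^i)$, truncated to the range. Each cell lies in $\lesssim1$ dyadic boxes, and each box is a disjoint union of $\lesssim1$ of them. Define
$$\mathcal F_0=\operatorname{conv}\{\pm1_B:B\text{ dyadic}\},$$
$$\mathcal M_t=\Big\{\max_c\theta_cf_c:\ f_c\in\mathcal F_t,\ \theta_c\ge0,\ \sum_c\theta_c\le1\Big\},\qquad\mathcal F_{t+1}=\operatorname{conv}\mathcal M_t,$$
where the maximum is pointwise and has any finite, positive number of terms. Thus $\mathcal F_t\subseteq\mathcal M_t\subseteq\mathcal F_{t+1}$.

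A *cut* is a hyperplane $x_j=m+\frac12$ with $m$ an integer. Write $\nabla f(x,y)=f(x)-f(y)$. Every $f$ in these classes has weights $w_\kappa\ge0$ on the cuts such that
$$|f|\le1,\qquad\sum_\kappa w_\kappa\le2d,\qquad|\nabla f(x,y)|\le\sum_{\kappa\text{ separates }x,y}w_\kappa. \tag{2}$$
Indeed, (2) holds for signed box indicators, and it is preserved by convex combinations and by the weighted maximum.

A *scale* is a number $\lambda\in\{1,\frac12,\frac14,\dots\}$. For $1\le p\le2$ and $r>0$, checking the cases $\lambda\le1/r$ and $\lambda>1/r$ gives
$$\lambda^{-p}\min(\lambda^2,\lambda/r)\le r^{p-2}. \tag{3}$$
The next two lemmas are proved in Appendix A.

**Lemma 4 (Decomposition by Scale).** *For each $t<T$ there are finite sets $\mathcal H_\lambda$ of functions on $G^2$, with $\log|\mathcal H_\lambda|\lesssim\lambda^{-p_t}$, such that every $f\in\mathcal M_t$ has a decomposition*
$$\nabla f=\sum_\lambda f_\lambda,\qquad f_\lambda\in\mathcal H_\lambda,\qquad|f_\lambda|\le\min(4\lambda,|\nabla f|)\ \text{ pointwise}.$$

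**Lemma 5 (Rounding).** *There is $\Gamma\lesssim n^{1-1/p_T}$ with the following property. For every integer table $X$ of mass at most $n$ and every table $W\le X$, some integer table $W'\le X$ has $|W'(f)-W(f)|\le\Gamma$ for all $f\in\mathcal F_T$.*

Define the one-sided distance $\gamma_t(q,X)=\sup_{f\in\mathcal F_t}(q-X)(f)$. It satisfies the triangle inequality. The following lemma takes the place of Lemma 1.

**Lemma 6 (Splitting).** *Let $t<T$, let $q=q_1+\dots+q_b$ be a sum of tables, and let $X$ be an integer table of mass at most $n$. There is an integer split $(X_c)$ of $X$ with*
$$\max_c\gamma_t(q_c,X_c)\le\gamma_{t+1}(q,X)+\Gamma\lceil\log_2b\rceil.$$

*Proof.* We first find a real split. Consider the game in which one player chooses a split $(W_c)$ of $X$, the other chooses a tuple $(\theta_cf_c)_c$ as in the definition of $\mathcal M_t$, and the payoff is $\sum_c(q_c-W_c)(\theta_cf_c)$. The payoff is affine in each argument, both strategy sets are convex, and the first is compact.

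Given a tuple, let $f=\max_c\theta_cf_c$, and assign each $X(x)$ to a maximizing $c$. The payoff is then at most $(q-X)(f)\le\gamma_{t+1}(q,X)$. By the minimax theorem, one split achieves this bound against all tuples. In particular, $\gamma_t(q_c,W_c)\le\gamma_{t+1}(q,X)$ for all $c$.

We obtain integers by induction on $b$. The case $b=1$ is immediate. Otherwise divide the indices into two halves $I,I'$. Round $W_I=\sum_{c\in I}W_c$ to $X_I$ by Lemma 5, and put $X_{I'}=X-X_I$. Both $\gamma_{t+1}(W_I,X_I)$ and $\gamma_{t+1}(W_{I'},X_{I'})$ are at most $\Gamma$.

Apply the induction hypothesis to each half, with the $W_c$ in place of the $q_c$. This gives $\gamma_t(W_c,X_c)\le\Gamma\lceil\log_2b\rceil$, and the triangle inequality completes the proof. ∎

### 5.2 `MaxTDA`: TopDown with Maxima as Test Functions

The data at a node $u$ form a list with one entry per user: the user's cell if $z\in u$, and a blank otherwise. Section 5.3 proves the following.

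**Proposition 1 (`Estimate`).** *There is an $\big(\frac{\varepsilon}{2T+2},\frac{\delta}{2T+2}\big)$-DP algorithm that maps the list at $u$ to an integer table $\hat q_u$, of mass exactly $n$ if $u=u_0$, such that with probability at least $1-1/(n|\mathcal T|)$,*
$$\sup_{f\in\mathcal F_T}|\hat q_u(f)-q_u(f)|\lesssim\alpha_T.$$

> **Algorithm 2: `MaxTDA`.** Set $X_{u_0}=\hat q_{u_0}$. For $\ell=1,\dots,T$ and each node $u$ at level $\ell-1$:
>
> 1. Run `Estimate` to obtain $\hat q_c$ for each $c\in\mathcal C(u)$.
> 2. Choose an integer split $(X_c)$ of $X_u$ that minimizes $\max_c\gamma_{T-\ell}(\hat q_c,X_c)$.

**Theorem 6 (Privacy and Utility of `MaxTDA`).** *For arbitrary hierarchies, `MaxTDA` is an $(\varepsilon,\delta)$-DP TopDown mechanism with integer tables and $\mathbb E[\mathrm{err}]\lesssim\alpha_T$.*

*Proof.* The algorithm satisfies Definition 1 by construction. Replacing one record changes one entry in at most $2T+2$ lists, so privacy follows by composition.

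With probability at least $1-1/n$, all estimates have error at most some $a\lesssim\alpha_T$. On this event, let $a_\ell$ be the maximum of $\gamma_{T-\ell}(q_u,X_u)$ over the nodes at level $\ell$. Then $a_0\le a$. Comparing the chosen split with that of Lemma 6 gives
$$a_\ell\le a_{\ell-1}+2a+\Gamma\lceil\log_2|\mathcal T|\rceil.$$
Since $\varepsilon\le1$, we have $\Gamma\lesssim\alpha_T$, and so $a_\ell\lesssim\alpha_T$ for all $\ell$.

Every $\mathcal F_t$ contains $\pm1_B$ for dyadic $B$, and every hierarchical box is a disjoint union of $\lesssim1$ dyadic boxes. Hence $\mathrm{err}\lesssim\alpha_T$. The failure event adds at most $1\le\alpha_T$ to the expectation. ∎

Theorems 5 and 6 prove Theorem 1.

### 5.3 `Estimate`: Private Evaluation of the Test Functions

We rewrite $q(f)$ as a sum of differences $\nabla f$ over pairs of cells, chosen so that each cut separates few pairs. By (2) these differences are small on average, which lets us benefit from the relative error of `PREM`.

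*Proof of Proposition 1.* Put $q=q_u$ and $p=p_{T-1}$. Divide the privacy budget and the failure probability equally among the $\lesssim1$ private calls below.

*Step 1: box counts.* Refine $G$ by a factor $n$ in each coordinate, obtaining $G'$. Move user $i\in\{0,\dots,n-1\}$ from $x$ to $nx+(i,\dots,i)$. Each slice $\{x_j=m\}$ now contains at most one user. Extend functions to $G'$ through $x\mapsto\lfloor x/n\rfloor$. This preserves $q(f)$, property (2) and Lemma 4.

Add Laplace noise to the counts of all dyadic boxes of $G'$. Let $Y$ be an integer table of mass at most $n$ that is closest to the noisy counts in Chebyshev distance. There is a public positive integer $s\lesssim1/\varepsilon$ such that, except with the allotted probability,
$$|Y(R)-q(R)|\le s\quad\text{for every box }R\subseteq G'.$$
The accuracy analysis assumes this event.

*Step 2: a partition.* Let $r$ be the power of two with $r^d\le\varepsilon n<(2r)^d$. Starting from $G'$, perform $d\log_2r$ rounds, cycling through the coordinates. In each round, divide every region by a cut in the current coordinate, so that each part has at most half of the region's $Y$-mass plus the mass of one slice. Discard parts without cells.

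A slice has $Y$-mass at most $s+1$. A final region therefore has $Y$-mass at most $n/r^d+2(s+1)$, and so contains $\lesssim1/\varepsilon$ users.

A fixed cut passes through at most $r^{d-1}$ regions of any round. Indeed, this number does not grow in rounds that divide parallel to the cut, and at most doubles in the others.

*Step 3: a dataset of pairs.* Let $x_R$ be the least corner of region $R$, and let $R'$ denote the parent of $R$. Form a multiset $\pi$ containing:

- the pair $(x,x_R)$ for each user at $x$, where $R$ is the final region containing $x$;
- $q(R)-Y(R)+s$ copies of $(x_R,x_{R'})$ for each non-root region $R$, with this number clipped to $[0,2s]$;
- copies of $(x_{G'},x_{G'})$, to bring the size to exactly $n+4sr^d\lesssim n$.

For every fixed $Y$, changing one user changes $\lesssim1$ elements of $\pi$. On the event of Step 1 no clipping occurs, and telescoping gives
$$q(f)=\pi(\nabla f)+\sum_{R\text{ non-root}}(Y(R)-s)\,\nabla f(x_R,x_{R'})+q(G')f(x_{G'}). \tag{4}$$
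The middle term is known from $Y$, and the last is known to within $s$.

By Step 2, each cut separates $\lesssim r^{d-1}/\varepsilon\le n/r$ pairs of $\pi$. Hence (2) gives $\pi(|\nabla f|)\lesssim n/r$. For $f\in\mathcal M_{T-1}$, Lemma 4 then gives
$$\pi(|f_\lambda|)\lesssim M_\lambda:=n\min(\lambda,1/r).$$

*Step 4: one call per scale.* Scales below $1/n$ contribute $\lesssim1$ to $\pi(\nabla f)$, and we ignore them. For each other scale let
$$\zeta_\lambda=\sqrt{\lambda^{1-p}/(\varepsilon M_\lambda)}.$$
If $\zeta_\lambda\ge1/2$, estimate $\pi(f_\lambda)$ by zero. The error is $\lesssim M_\lambda\le2\zeta_\lambda M_\lambda$.

Otherwise run `PREM` on $\pi$ with parameter $\zeta_\lambda$ and the sets $\{\phi>v\}$ and $\{-\phi>v\}$, for $\phi\in\mathcal H_\lambda$ and $v\ge0$. The logarithm of the number of distinct sets is $\lesssim\lambda^{-p}$. By group privacy, reducing the privacy parameters of this call by a factor $\lesssim1$ makes it private for users. Since $1/\zeta_\lambda\le\sqrt n$, the logarithms hidden in Theorem 2 are $\lesssim1$. Integrating its guarantee over $v\in[0,4\lambda]$ bounds the error on $\pi(f_\lambda)$ by
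$$\lesssim\zeta_\lambda M_\lambda+\frac{\lambda\cdot\lambda^{-p}}{\zeta_\lambda\varepsilon}=2\zeta_\lambda M_\lambda.$$
In both cases, (3) and (1) give
$$\zeta_\lambda M_\lambda=\sqrt{\frac n\varepsilon\,\lambda^{-p}\min(\lambda^2,\lambda/r)}\le\sqrt{\frac n\varepsilon}\;r^{p/2-1}=O\Big(n(\varepsilon n)^{-\frac{d+2-p}{2d}}\Big)=O(\alpha_T).$$

Sum over the scales and use (4), noting that $s\lesssim1/\varepsilon\le\alpha_T$. We obtain estimates of $q(f)$ with error $\lesssim\alpha_T$ for all $f\in\mathcal M_{T-1}$.

Output an integer table on $G$ of mass at most $n$ (exactly $n$ at the root) that minimizes the largest deviation from these estimates. The true table is a candidate, so the error at most doubles. The bound extends to $\mathcal F_T=\operatorname{conv}\mathcal M_{T-1}$ by linearity. ∎

### 5.4 Deep Attribute Trees

For O/D tables we can also handle depths that grow with $n$.

**Corollary 1.** *Let $d=2$. For every $T$, some $(\varepsilon,\delta)$-DP TopDown mechanism has expected error at most $(TL)^{O(1)}\sqrt{n/\varepsilon}$. In the setting of Theorem 5, if $T\ge\sqrt{\log_2(2\varepsilon n)}$, every such mechanism has expected error at least $2^{-O(\sqrt{\log(2\varepsilon n)})}\sqrt{n/\varepsilon}$ on some dataset.*

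*Proof.* Here $\alpha_t=\sqrt{n/\varepsilon}\,(\varepsilon n)^{-1/(2t+2)}$. For the lower bound, apply Theorem 5 to the first $\lceil\sqrt{\log_2(2\varepsilon n)}\rceil$ levels.

For the upper bound, replace every $\mathcal F_t$ and $\mathcal M_t$ by the class of all functions satisfying (2). This class is convex and closed under weighted maxima, so the proof of Lemma 6 applies. Lemma 5 holds with $\Gamma=O(\sqrt n)$, by giving the two cells of each pair opposite signs and using (6) below.

In `Estimate`, replace the calls of Step 4 by the estimate $0$ for $\pi(\nabla f)$. Step 3 bounds the resulting error by $(TL)^{O(1)}n/r$. The proof of Theorem 6 now gives the claim. ∎

## 6 Conclusion and Future Directions

A TopDown release of O/D data can serve the origin tree, the destination tree and every other pair of levels with one integer table. Splitting that table by a further attribute has a polynomial cost, and (1) gives its exact exponent for every fixed $d$ and $T$. Attributes that will be published later should therefore be measured before the O/D table is fixed, when this is possible.

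Our bounds are worst-case, and we have not measured the bias on real data. The lower bound concerns bias and expected error, and we do not prove a version with constant failure probability. `MaxTDA` establishes the optimal rate, but we give no efficient implementation. It also produces its root table in one step, and building that table level by level might cost more. Finally, for $d\ge3$ the optimal error remains open when $T$ grows with $n$.

## A Additional Proofs

### Proof of Lemma 4

Let $H(\mathcal F,\eta)$ be the logarithm of the smallest size of an $\eta$-net of $\mathcal F$ in the supremum norm. We prove the lemma by induction on $t$, together with the bound
$$H(\mathcal F_t,\eta)\lesssim\eta^{-p_t}\qquad(0<\eta\le1). \tag{5}$$
For $\eta\le|G|^{-2}$, rounding each value of the function gives $H\le|G|\log(3/\eta)=O(1/\eta)$. When proving (5), we may thus assume $\log(1/\eta)\lesssim1$.

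*Base case.* Let $\Lambda\lesssim1$ bound the number of dyadic boxes containing a cell. Write $f\in\mathcal F_0$ as $\sum_By_B1_B$ with $\|y\|_1\le1$, and round each $y_B$ toward zero to a multiple of $\eta/\Lambda$. This changes $f$ by at most $\eta$. The result is described by a list of at most $\Lambda/\eta$ signed boxes, which proves (5) for $t=0$.

Now assume (5) for $t$, and put $p=p_t$.

*Maxima.* In $\max_c\theta_cf_c$, round each $\theta_c$ down to $m_c\eta$, with $m_c$ an integer. For $m_c>0$, replace $f_c$ by a point of a $(1/m_c)$-net of $\mathcal F_t$. The total change is at most $2\eta$.

The positive $m_c$ form a sequence with sum at most $1/\eta$, and there are at most $2^{1/\eta}$ such sequences. One more bit records whether a zero term is present. Describing the net points costs $\lesssim\sum_cm_c^p\le\eta^{-p}$. Hence $H(\mathcal M_t,\eta)\lesssim\eta^{-p}$.

*Decomposition.* For $f\in\mathcal M_t$ and a scale $\lambda$, take $f'$ within $\lambda/2$ of $f$ in a fixed smallest net of that radius. Let
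$$v_\lambda=\operatorname{sign}(\nabla f')\,(|\nabla f'|-\lambda)_+.$$
Pointwise, $v_\lambda$ lies between $0$ and $\nabla f$, and within $2\lambda$ of $\nabla f$. The same holds for $v_2:=0$.

The differences $f_\lambda=v_\lambda-v_{2\lambda}$ therefore sum to $\nabla f$ and satisfy $|f_\lambda|\le\min(4\lambda,|\nabla f|)$. Each is determined by at most two net points. Letting $\mathcal H_\lambda$ be the set of all $f_\lambda$ that arise proves the lemma for $t$.

*Convex combinations.* Let $f=\mathbb E_\omega f^\omega$ with $f^\omega\in\mathcal M_t$, and let $w$ be the average of their weights in (2). Put $r=\eta^{-2/(d+2-p)}\ge1$.

Scan the cuts in each coordinate, and select a cut whenever the $w$-weight accumulated since the last selection exceeds $1/r$. The selected cuts divide $G$ into $O(r^d)$ boxes. Let $x^*$ be the least corner of the box containing $x$. Then
$$\mathbb E_\omega|\nabla f^\omega(x,x^*)|\le d/r,\qquad f(x)=f(x^*)+\sum_\lambda\mathbb E_\omega f^\omega_\lambda(x,x^*).$$
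Describing the selected cuts, and the values $f(x^*)$ to accuracy $\eta$, costs $\lesssim r^d$. Dropping the scales below $\eta$ adds error at most $8\eta$.

Consider one of the $J\lesssim1$ remaining scales. For each $x$, the random variable $f_\lambda^\omega(x,x^*)$ is bounded by $4\lambda$ in absolute value and has second moment at most $\min(16\lambda^2,4d\lambda/r)$. By Bernstein's inequality and a union bound over $x\in G$, some average of
$$m_\lambda\lesssim\frac{\min(\lambda^2,\lambda/r)}{\eta^2}+\frac\lambda\eta$$
samples is within $\eta/J$ of the expectation at every $x$.

The samples are elements of $\mathcal H_\lambda$. By (3) and $\lambda\ge\eta$, describing them costs
$$\lesssim m_\lambda\lambda^{-p}\lesssim r^{p-2}\eta^{-2}+\eta^{-p}.$$
Altogether,
$$H(\mathcal F_{t+1},10\eta)\lesssim r^d+r^{p-2}\eta^{-2}+\eta^{-p}.$$
By the choice of $r$, the first two terms both equal $\eta^{-p_{t+1}}$, and the third is no larger. This proves (5) for $t+1$. ∎

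### Proof of Lemma 5

We use the theorem of Lovász, Spencer and Vesztergombi [21]. Suppose that every subfamily of a finite family of vectors has a signed sum of norm at most $\Gamma$. Then every combination of the family with coefficients in $[0,1]$ is within $\Gamma$ of one with coefficients in $\{0,1\}$.

We apply it to the non-zero fractional parts of $W$, with the norm $\sup_{f\in\mathcal F_T}|\langle\cdot,f\rangle|$. There are at most $n$ such cells, and rounding up keeps $W'\le X$. It thus suffices to find, for any set of at most $n$ cells, signs $\xi_x$ with $|\sum_x\xi_xf(x)|\lesssim n^{1-1/p_T}$ for all $f\in\mathcal M_{T-1}$.

If the number of cells is odd, set one aside, at cost one. Recursively divide the rest into two parts of even size, as equal as possible, by sorting on one coordinate and cycling through the coordinates. Stop when only pairs remain.

When a division is parallel to a given cut, that cut separates cells in at most one of the two parts. Each cut therefore separates $O(n^{1-1/d})$ pairs. With $r=n^{1/d}$, property (2) gives
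$$\sum_{\text{pairs }(x,y)}|\nabla f(x,y)|=O(n/r). \tag{6}$$

Give the two cells of each pair opposite signs, uniformly at random and independently across pairs. Put $p=p_{T-1}$. By Lemma 4 and (6), the squares of $f_\lambda$ over the pairs sum to $O(n\min(\lambda^2,\lambda/r))$.

Apply Hoeffding's inequality, with a union bound over the scales $\lambda\ge1/n$ and the sets $\mathcal H_\lambda$. With positive probability, every signed sum of an $f_\lambda$ over the pairs has absolute value
$$\lesssim\sqrt{n\,\lambda^{-p}\min(\lambda^2,\lambda/r)}\le\sqrt n\;r^{p/2-1}=n^{1-1/p_T},$$
using (3) and (1). The scales below $1/n$ contribute $O(1)$. Summing over the scales completes the proof. ∎
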